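# The Sample Complexity of Model Selection in Markovian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov decision process (MDP) can be fitted to logged data only after its state space has been chosen. Hallak, Di-Castro and Mannor showed that the correct state space can be selected consistently from an arbitrary finite set of candidates. Their theorem does not say how long the trajectory must be.

We determine this length up to logarithmic factors for rapidly mixing processes with no more actions than states. The bounds match jointly in the numbers of states, actions and candidates, the confidence, and the separation between candidates. With the other quantities fixed, an $S$-state model is identified from $\tilde\Theta(S^{4/3})$ steps. In comparison, estimating its transitions takes order $S^2$ samples, and a general conditional independence test takes order $S^{7/4}$. Our criterion compares two candidates by counting distinct outcomes in subsamples of their states. A second version of it needs no mixing assumption and is strongly consistent.

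**Keywords:** Model Selection, Markov Decision Processes, State Aggregation, Sample Complexity

## 1. INTRODUCTION

Logged data from a dynamical system rarely come with a state space attached. In the framework of Hallak, Di-Castro and Mannor [8], an expert proposes $K$ maps from observations to discrete states. One of them is correct, and it must be found from a single trajectory. The main result of [8], Theorem 3 there, states that a test for aliased states succeeds with probability tending to one, even if the candidates are not nested.

We are interested in large state spaces, where the question is how much data this takes. A model with $S$ states and $A$ actions has about $D=S^2A$ transition parameters. We show that it can be identified long before these parameters can be estimated.

Let $\delta$ be the allowed error probability and let $L=\ln(K/\delta)$. Suppose that each wrong candidate with at most $S$ states merges states whose dynamics differ by at least $\Delta$, in an average squared Hellinger sense. Define

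$$
T^*=\min\left\{\frac{D^{2/3}L^{1/3}}{\Delta^{4/3}},\ \frac{D^{3/4}L^{1/4}}{\Delta}\right\}+\frac{L}{\Delta}. \tag{1}
$$

Our first contribution is a proof that every criterion needs order $T^*$ steps. The second is a criterion that succeeds with $T^*$ steps, up to logarithmic factors, when $A\le S$ and the mixing time is bounded. It knows neither $S$ nor $\Delta$. Its guarantee does not depend on the observation space, on the sizes of the wrong candidates, or on the probability of the rarest state. The third is a finite-sample guarantee with no mixing assumption, which also strengthens the weak consistency of [8] to strong consistency.

Section 2 fixes the model and Section 3 discusses related results. Section 4 proves the lower bound. Section 5 compares two models on independent data, and Section 6 passes to a trajectory and many candidates. Section 7 removes the mixing assumption, and Section 8 lists what remains open.

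## 2. SETUP

We work in the offline setting of [8]. There are $S$ hidden states, $A$ actions and an arbitrary measurable observation space.

**Assumption 1.** At time $t$, conditionally on everything generated earlier,

$$
o_t\sim q(\cdot\mid s_t),\qquad u_t\sim\pi(\cdot\mid o_t),\qquad (r_t,s_{t+1})\sim P(\cdot\mid s_t,u_t).
$$

The kernels $q,\pi,P$ are unknown and constant in time. The initial state is arbitrary.

**Assumption 2.** We are given $K\ge2$ candidates. Each is a measurable map $F$ from observations to a finite state set, whose size we denote by $|F|$. One candidate $F^*$ satisfies $F^*(o_t)=s_t$ and $|F^*|=S$.

A *criterion* sees $(o_t,u_t,r_t)_{t\le T}$ and $o_{T+1}$, and returns a candidate $\hat F$. It may be randomized. Throughout, $T\ge2$, $0<\delta\le1/20$ and $\Lambda=\log_2(T+1)$. The letter $c$ denotes positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

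To handle real rewards, fix a measurable $\psi:\mathbb R\to[0,1]$ and draw bits $b_t\sim\mathrm{Bernoulli}(\psi(r_t))$. For rewards in $[0,1]$, the choice $\psi(r)=r$ compares mean rewards, as the test in [8] does. Let $p_{s,u}$ be the law of $(b_t,s_{t+1})$ given $(s_t,u_t)=(s,u)$. Put $v_t=\sqrt{p_{s_t,u_t}}$, with the root taken coordinatewise.

**Definition 1.** The *aggregation loss* of a candidate $G$ on a set of times $I$, and its *gap*, are

$$
W_I(G)=\min_\phi\sum_{t\in I}\|v_t-\phi(G(o_t),u_t)\|^2,\qquad
\Delta(G)=\min_\phi\mathbb E\,\|v_t-\phi(G(o_t),u_t)\|^2 .
$$

The minima are over vector-valued functions. The gap is defined when the hidden chain has a unique stationary law $\nu$, and the expectation takes $s_t\sim\nu$.

Both quantities vanish for $F^*$ and its refinements. The loss is a sum, over the sets $C$ of times sharing a value of $(G(o_t),u_t)$, of

$$
\mathrm{ss}_C(v):=\min_z\sum_{t\in C}\|v_t-z\|^2=\frac1{2|C|}\sum_{t,t'\in C}\|v_t-v_{t'}\|^2. \tag{2}
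$$

The *mixing time* is the least number of steps after which the hidden chain is within total variation $1/4$ of $\nu$ from every start. After $j$ times as many steps the distance is at most $2^{-j}$ [12, Section 4.5].

**Definition 2.** For $0<\Delta\le1$ and an integer $\tau\ge1$, the class $\mathcal P(S,A,K,\Delta,\tau)$ consists of the problems with at most $S$ hidden states, $A$ actions, $K$ candidates and mixing time at most $\tau$, in which every candidate $G\ne F^*$ with $|G|\le|F^*|$ has $\Delta(G)\ge\Delta$.

Larger candidates are unrestricted and may include refinements of $F^*$. The following example illustrates the definitions and will supply the hard instances.

**Example 1.** Fix an integer $M\ge1$, a number $0<\alpha\le1/8$ and an index $j\in[K]$. The observations are a rest symbol $\star$, entries $(i,z)\in[M]\times\{\pm1\}^K$, and exits $[y,a]\in[M]\times\{\pm1\}$. Candidate $F^l$ maps $(i,z)$ to $(i,z_l)$ and leaves the other observations unchanged. Each candidate has $4M+1$ states, and $F^*=F^j$.

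The process starts at $\star$. From $\star$ it begins an excursion with probability $\alpha$ and otherwise stays. An excursion consists of:

- a triple $\xi=(i,u,y)\in[M]\times[A]\times[M]$, drawn with probability $w_\xi/w$, where $w_\xi>0$ and $w=\sum_\xi w_\xi$;
- an independent uniform $z\in\{\pm1\}^K$;
- a sign $a$ drawn from a law $Q_{\xi,z_j}$.

The process shows $(i,z)$, takes action $u$, moves to $[y,a]$ and returns to $\star$. Thus $\pi(u\mid i,z)\propto\sum_yw_{(i,u,y)}$. Elsewhere the actions are uniform and have no effect. Rewards are independent fair bits.

From any state, the chain is at $\star$ two steps later with probability above $3/4$, so the mixing time is at most $2$. Entries have stationary probability $\alpha/(1+2\alpha)\ge4\alpha/5$. A wrong candidate merges $(i,+1)$ and $(i,-1)$ in equal proportions. Hence

$$
\Delta(F^l)\ \ge\ \frac\alpha5\sum_\xi\frac{w_\xi}{w}\,\big\|\sqrt{Q_{\xi,+1}}-\sqrt{Q_{\xi,-1}}\big\|^2\qquad(l\ne j). \tag{3}
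$$

## 3. PREVIOUS WORK

The guarantees in [8] are asymptotic, as are those of Sunehag and Hutter [19] for penalized likelihood. Jiang, Kulesza and Singh [11] gave finite-sample bounds for nested candidates. They control the value of the resulting policy and do not assume a correct candidate, so their objective differs from ours. Online selection of representations is studied through regret in [13, 15].

Our model is now usually called a block MDP [6]. Misra et al. [14] learn a decoder from a finite class by fitting it together with a table indexed by latent transitions. The complexity term of this regression is $S^2A+\ln K$, up to logarithms. Jedra et al. [10] cluster a finite observation space without a candidate list, at a cost that grows with the number of possible observations.

Distribution testing gives the closest sublinear bounds that we know of. The criterion of [8] forms the product of two candidates and asks whether one adds information to the other, which is a conditional independence question. For three variables with $S$ values each, Canonne et al. [3] proved that $\Theta(S^{7/4})$ independent samples are necessary and sufficient at a small constant distance. Seyfried, Sen and Tomamichel [17] obtained $\tilde O(S^{7/4}/\varepsilon)$ for conditional mutual information $\varepsilon$. For fixed $A$ and $L$, (1) has order $S^{4/3}$ at a constant gap and is always $O(S^{3/2}/\Delta)$. The saving comes from the knowledge that one candidate is correct, which a general test does not use.

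Diakonikolas and Kane [5] showed that testing the equality of two distributions on $n$ points, at squared Hellinger distance $\varepsilon$, takes $\tilde\Theta(\min\{n^{2/3}\varepsilon^{-4/3},n^{3/4}\varepsilon^{-1}\})$ samples. Our lower bound adapts their device of hiding light symbols among heavy ones, which goes back to [1]. A cube-root dependence on the log-confidence appears in [4]. The main new point of this paper is that the two-sample rate can be attained for arbitrarily overlapping candidates, where no two distributions are singled out for comparison.

Several of our tools are classical. The expected number of distinct symbols in a subsample is Hurlbert's rarefaction index [9], whose unbiased estimation is treated in [18]. Related polynomials are used for entropy estimation in [20]. Summing unbiased polynomial estimates over strata, and bounding the variance through the mean, follows [3]. Cores of graphs are due to Seidman [16], and the representation of a chain by independent lists appears in [2].

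## 4. LIMITS OF SELECTION CRITERIA

We start with the negative result, which applies to criteria of every form. It rests on a second moment bound.

**Lemma 1.** *Let $P_0,\dots,P_K$ be equivalent laws with $\mathbb E_0(dP_j/dP_0)^2\le e^\kappa$ and $\mathbb E_j(dP_0/dP_j)^2\le e^\kappa$ for all $j$. Let $E$ be an event of probability at least $0.9$ under each law. If an estimator satisfies $P_j(E,\hat\jmath\ne j)\le2\delta$ for all $j\ge1$, then $\kappa\ge L/8$.*

PROOF. Choose $j\ge1$ with $P_0(E,\hat\jmath=j)\le P_0(E)/K$. Then $P_0(E,\hat\jmath\ne j)\ge0.45$, while $P_j(E,\hat\jmath=j)\ge0.8$. Cauchy–Schwarz gives $0.8^2\le e^\kappa/K$ and $0.45^2\le2\delta e^\kappa$. Since $K/\delta\ge40$, we get $e^{2\kappa}\ge0.064K/\delta\ge(K/\delta)^{1/4}$. □

**THEOREM 1.** *Let $S\ge5$ and $\Delta\le1/256$. If a criterion returns $F^*$ with probability at least $1-\delta$ on every problem in $\mathcal P(S,A,K,\Delta,2)$, then $T\ge T^*/c$.*

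PROOF. We use Example 1 once for each summand of (1).

*The term $L/\Delta$.* Take $M=1$, equal weights and $\alpha=20\Delta$, and let $a=z_j$ with probability $3/4$. By (3), wrong candidates have gap at least $4(2-\sqrt3)\Delta>\Delta$.

The trajectory can be simulated from $T$ independent trials, each of which holds an excursion with probability $\alpha$. Let $P_j$ be their law, and let $P_0$ be their law when $a$ is a fair sign. The two second moments in Lemma 1 are $(1+\alpha/4)^T$ and $(1+\alpha/3)^T$. Taking $E$ to be the whole space gives $\alpha T/3\ge L/8$, that is, $T\ge3L/(160\Delta)$.

*The minimum.* Let $M=\lfloor(S-1)/4\rfloor$ and $d=M^2A\ge D/64$. If $L>10^{-4}d$, then $T^*\le cL/\Delta$ and we are done. Otherwise set

$$
\ell=\frac L{100d},\quad \epsilon=\max\{128\Delta,(64\ell)^{1/4}\},\quad \beta=(\ell/\epsilon^4)^{1/3},\quad\lambda=\epsilon\beta,\quad\alpha=\frac{16\Delta}\epsilon .
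$$

Then $\epsilon\le1/2$, $\beta\le1/4$, $\alpha\le1/8$ and $\beta d\ge\ell^{1/3}d\ge100L$. Suppose for contradiction that $T\le\beta d/(100\alpha)$.

Draw a random problem, independently over the $d$ triples. With probability $\beta$, the triple $\xi$ is *heavy*: $w_\xi=1$ and $a$ is fair. Otherwise it is *light*: $w_\xi=\lambda$ and $a=\sigma_\xi z_j$, where $\sigma_\xi$ is a uniform sign drawn once.

Call the problem *typical* if the number of heavy triples lies in $[\beta d/2,2\beta d]$. By Chernoff's bound, this fails with probability at most $2e^{-\beta d/8}\le\min\{\delta,0.01\}$. In a typical problem $\beta d/2\le w\le3\beta d$, and the light triples have total weight at least $\lambda d/2$. By (3) the gaps are at least $\alpha\epsilon/15>\Delta$, so typical problems belong to the class.

Now supply a $\mathrm{Poisson}(w)$ number of independent excursions. Equivalently, supply an independent $\mathrm{Poisson}(w_\xi)$ number of pairs $(z,a)$ for each $\xi$, and order all of them at random. Simulate the trajectory from this supply, using independent coins to start excursions, and run the criterion. Let $P_j$ be the law of this experiment, averaged over the random problem. Let $P_0$ be the same law with all signs $a$ fair.

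Let $E$ be the event that the supply suffices. It has the same probability under all these laws. The expected demand is at most $\alpha T$, so the demand exceeds $\beta d/4$ with probability at most $0.04$. In a typical problem, the supply is below $\beta d/4$ with probability at most $e^{-\beta d/16}\le0.01$. Hence $E$ has probability at least $0.9$.

Given the problem, the supply is an initial segment of an infinite i.i.d. sequence of excursions. On $E$, the simulation agrees with the true trajectory built from that sequence. Therefore $P_j(E,\hat F\ne F^j)\le2\delta$.

It remains to bound the second moments. Under each law, the data of different triples are independent. Given that a triple has $n\ge1$ pairs, it is light with some probability $\gamma_n\le e\lambda^n/\beta$, and its likelihood ratio is

$$
\mathrm{LR}=1+\gamma_n\big(2^{n-1}\mathbf 1\{\text{the $n$ products } az_j\text{ agree}\}-1\big).
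$$

For $n\le1$ the ratio is $1$. The probability of having $n$ pairs, multiplied by $\gamma_n$, is at most $\lambda^n/n!$. Thus

$$
\mathbb E_0(\mathrm{LR}-1)^2\le\sum_{n\ge2}\frac{\lambda^n}{n!}\cdot\frac{e\lambda^n}\beta\cdot2^{n-1}\le\frac{6\lambda^4}\beta .
$$

For $n\ge2$ we have $\gamma_n\le e\epsilon^2\beta<1/2$, so $\mathrm{LR}\ge1/2$. It follows that $\mathbb E_0\mathrm{LR}^{-1}-1=\mathbb E_0[(\mathrm{LR}-1)^2/\mathrm{LR}]\le12\lambda^4/\beta$.

Multiplying over the triples, Lemma 1 applies with $\kappa=12d\lambda^4/\beta=12d\ell<L/8$, a contradiction. We conclude that

$$
T>\frac{\beta d}{100\alpha}=\frac d{1600\Delta}\Big(\frac\ell\epsilon\Big)^{1/3}.
$$

The two possible values of $\epsilon$ give the two terms of the minimum in (1). □

The bound does not rely on aliased states. Give the hidden states of Example 1 distinct reward means arbitrarily close to $1/2$. Then no states are aliased, (3) still holds, and error probabilities at a fixed $T$ change arbitrarily little. So Theorem 1 also holds under the no-aliasing hypothesis of [8].

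## 5. RAREFACTION BASED CRITERION

Merging states with different dynamics makes their outcomes more diverse. We measure diversity by the number of distinct outcomes in $k$ visits. Its expectation can be estimated without bias in a correct state, and in a merged state the bias only makes the merge look worse.

Let $I$ be a set of at most $N\le T$ indices, carrying outcomes $Y_t\in[m]$. Let $\mathcal F$ and $\mathcal G$ be partitions of $I$ into at most $n$ cells each. A *level* is a power of two $k$ with $2\le k\le T$. There are at most $\Lambda$ levels.

**Definition 3.** The *core* $I_k$ is the largest subset of $I$ that meets every cell of both partitions in either no indices or at least $k$ indices. We write $\mathcal F_k$ and $\mathcal G_k$ for the induced partitions of $I_k$ into nonempty cells.

The core is found by repeatedly emptying a cell with fewer than $k$ remaining indices. Each cell is emptied at most once, so for every $k$,

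$$
|I\setminus I_k|\le2n(k-1),\qquad I_{2k}\subseteq I_k. \tag{4}
$$

**Definition 4.** For $|C|\ge k$, let $U_k(C)$ be the average number of distinct outcomes in a $k$-element subset of $C$. If $y$ occurs $N_C(y)$ times in $C$, then

$$
U_k(C)=\sum_y\Big[1-\tbinom{|C|-N_C(y)}k\big/\tbinom{|C|}k\Big].
$$

The *rarefaction statistic* is the sum over levels

$$
Z(\mathcal F,\mathcal G)=\sum_kZ_k,\qquad Z_k=\sum_{C\in\mathcal G_k}\frac{|C|}kU_k(C)-\sum_{C\in\mathcal F_k}\frac{|C|}kU_k(C).
$$

Note that $Z(\mathcal G,\mathcal F)=-Z(\mathcal F,\mathcal G)$. The cores ensure that both partitions are scored on the same indices.

For the rest of this section, the partitions are fixed, the $Y_t$ are independent with laws $\mu_t$, and $\mu_t$ is constant on each cell of $\mathcal F$. Let $\bar\mu_C$ be the average of $\mu_t$ over $C$, and put

$$
W=\sum_{C\in\mathcal G}\mathrm{ss}_C(\sqrt\mu),\qquad
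J=\sum_k\frac1k\sum_{C\in\mathcal G_k}\sum_{t\in C}\sum_y\Big[(1-\mu_t(y))^k-(1-\bar\mu_C(y))^k\Big].
$$

The first lemma shows that a large loss forces a large mean.

**Lemma 2.** *We have $\mathbb EZ(\mathcal F,\mathcal G)\ge J\ge0$. Moreover, for every $\eta\in(0,1]$,*

$$
W\le30J/\eta+4\eta nm\Lambda+4n. \tag{5}
$$

PROOF. By Maclaurin's inequality, the average of $\prod_{t\in B}(1-\mu_t(y))$ over the $k$-subsets $B$ of $C$ is at most $(1-\bar\mu_C(y))^k$. Hence $\mathbb EU_k(C)\ge\sum_y[1-(1-\bar\mu_C(y))^k]$, with equality for $C\in\mathcal F_k$. This gives $\mathbb EZ\ge J$.

Write $[a]_k=\min\{a,2/k\}$. The function $g(a)=(1-a)^k/k$ is convex on $[0,1]$, and $g''\ge k/(2e^2)$ on $[0,2/k]$. The integral form of Taylor's remainder gives, for $a,a'\in[0,1]$,

$$
g(a)-g(a')-g'(a')(a-a')\ge\tfrac k{30}([a]_k-[a']_k)^2 .
$$

Take $a=\mu_t(y)$ and $a'=\bar\mu_C(y)$, and sum. The linear terms cancel, so

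$$
30J\ge\sum_kk\sum_{C\in\mathcal G_k}\mathrm{ss}_C([\mu]_k)\ge0. \tag{6}
$$

For $t\in I_2$, let $k_t$ be the largest level whose core contains $t$. Fix $t,t'\in I_2$, put $k_0=\min\{k_t,k_{t'}\}$, and consider numbers $1\ge a\ge a'\ge0$.

- If $a\ge1/k_0$, some level $k\le k_0$ has $1/k\le a\le2/k$. Then $(\sqrt a-\sqrt{a'})^2\le k(a-a')^2$.
- If $a<1/k_0$, then $(\sqrt a-\sqrt{a'})^2\le a-a'\le k_0(a-a')^2/\eta+\eta/k_0$.

In both cases, truncation at the level used changes neither number. Summing over the $m$ coordinates,

$$
\|\sqrt{\mu_t}-\sqrt{\mu_{t'}}\|^2\le\frac1\eta\sum_{k:\ t,t'\in I_k}k\,\|[\mu_t]_k-[\mu_{t'}]_k\|^2+\eta m\Big(\frac1{k_t}+\frac1{k_{t'}}\Big).
$$

Insert this into the pairwise formula (2) for each $C\in\mathcal G$. Since $|C\cap I_k|\le|C|$, the first term contributes at most $30J/\eta$ by (6). The second contributes at most $\eta m\sum_{t\in I_2}1/k_t$. By (4), at most $4nk$ indices have $k_t=k$, so this is at most $4\eta nm\Lambda$. Finally, squared distances are at most $2$, so pairs with an index outside $I_2$ contribute at most $2|I\setminus I_2|\le4n$. □

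The second lemma bounds the fluctuations. An outcome has nearly the same influence on the two sums in $Z_k$, and these influences cancel. We use Freedman's inequality [7] in the following form. For a martingale started at zero with increments bounded by $2$ in absolute value, the probability that it ends below $-\sqrt{2Vx}-4x/3$ while its conditional variances sum to at most $V$ is at most $e^{-x}$.

**Lemma 3.** *For each level $k$ and each $x\ge1$, with probability at least $1-3e^{-x}$,*

$$
Z_k\ge\mathbb EZ_k-c\sqrt{x\min\{N,\,W+nm\Lambda\}}-cx .
$$

PROOF. *Influence of one outcome.* Let $C$ be a cell of $\mathcal F_k$ or $\mathcal G_k$, and let $t\in C$. Let $a_{C,t}(y)$ be the fraction of $(k-1)$-subsets of $C\setminus\{t\}$ in which $y$ does not occur. A fraction $k/|C|$ of the $k$-subsets of $C$ contain $t$. Therefore

$$
\tfrac{|C|}kU_k(C)-a_{C,t}(Y_t)\quad\text{does not depend on }Y_t. \tag{7}
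$$

Let $\rho(p)=(1-p)^{k-1}$, and let $\hat p$ be the empirical law of the outcomes in $C\setminus\{t\}$. Put $C\setminus\{t\}$ in uniformly random order, and let $\omega$ be the first position with outcome $y$, or $\infty$ if there is none. The probabilities $\Pr(\omega=i)$ are nonincreasing in $i=1,2,\dots$. Independently, let $k'$ be the number of distinct indices in $k-1$ draws with replacement from $C\setminus\{t\}$. Then $a_{C,t}(y)=\Pr(\omega>k-1)$ and $\rho(\hat p(y))=\Pr(\omega>k')$. Hence

$$
0\le\rho(\hat p(y))-a_{C,t}(y)\le\frac{\mathbb E(k-1-k')}{k-1}\le\frac{\binom{k-1}2}{(k-1)(|C|-1)}\le\frac{k-1}{|C|}.
$$

The same difference is at most $\rho(\hat p(y))$, and $p\rho(p)\le1/(k-1)$. Multiplying the two bounds gives

$$
\hat p(y)\big(\rho(\hat p(y))-a_{C,t}(y)\big)^2\le1/|C|. \tag{8}
$$

Since $|p\rho'(p)|\le1$, the map $z\mapsto\rho(z^2)$ has derivative at most $2/z$ in absolute value. Thus $\sqrt{\min\{p,p'\}}\,|\rho(p)-\rho(p')|\le2|\sqrt p-\sqrt{p'}|$. As $0\le\rho\le1$, it follows that $\sqrt p\,|\rho(p)-\rho(p')|\le3|\sqrt p-\sqrt{p'}|$. Together with (8), this yields

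$$
\sqrt{\mu_t(y)}\,\big|a_{C,t}(y)-\rho(\mu_t(y))\big|\le4\big|\sqrt{\mu_t(y)}-\sqrt{\hat p(y)}\big|+|C|^{-1/2}.
$$

Let $\hat\mu_C$ be the empirical law on $C$, and let $H_C=\mathrm{KL}(\hat\mu_C\,\|\,\bar\mu_C)$. We have $\|\sqrt{\hat p}-\sqrt{\hat\mu_C}\|^2\le\|\hat p-\hat\mu_C\|_1\le2/|C|$ and $\|\sqrt{\hat\mu_C}-\sqrt{\bar\mu_C}\|^2\le H_C$. Consequently,

$$
V_{C,t}:=\sum_y\mu_t(y)\big(a_{C,t}(y)-\rho(\mu_t(y))\big)^2\le c\Big(\|\sqrt{\mu_t}-\sqrt{\bar\mu_C}\|^2+H_C+\frac m{|C|}\Big). \tag{9}
$$

*The martingale.* Reveal the outcomes in order, and let $\mathbb E_t$ condition on those before $t$. Suppose $t$ lies in $C\in\mathcal G_k$ and in $C'\in\mathcal F_k$. Put $f_t(y)=\mathbb E_t[a_{C,t}(y)-a_{C',t}(y)]\in[-1,1]$. By (7) and independence, the Doob martingale of $Z_k$ has increment $f_t(Y_t)-\mathbb E_tf_t(Y_t)$. The increment is bounded by $2$, and its conditional variance is at most

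$$
\sum_y\mu_t(y)f_t(y)^2\le\min\{1,\ 2\mathbb E_tV_{C,t}+2\mathbb E_tV_{C',t}\}.
$$

Indices outside $I_k$ give zero increments.

If nonnegative numbers have mean $a$ and root mean square $a'$, their mean squared distance from $a'$ is $2a'(a'-a)\le2(a'^2-a^2)$. Therefore $\sum_{t\in C}\|\sqrt{\mu_t}-\sqrt{\bar\mu_C}\|^2\le2\,\mathrm{ss}_C(\sqrt\mu)$. These terms vanish on $\mathcal F_k$. On $\mathcal G_k$ they total at most $2W$, because $\mathrm{ss}$ cannot increase on passing to a subset. By (9), the conditional variances sum to at most

$$
\min\Big\{N,\ c\Big(W+nm+\sum_{C\in\mathcal F_k}\Gamma_C+\sum_{C\in\mathcal G_k}\Gamma_C\Big)\Big\},\qquad\Gamma_C:=\sum_{t\in C}\mathbb E_tH_C .
$$

*The random part of the variance.* Fix a possible value $p$ of $\hat\mu_C$. On the event $\hat\mu_C=p$,

$$
e^{|C|H_C}=\prod_{t\in C}\frac{p(Y_t)}{\bar\mu_C(Y_t)}.
$$

The factors are independent and their expectations average to $1$. By the arithmetic–geometric mean inequality, the product has expectation at most $1$. Summing over $p$ gives $\mathbb Ee^{|C|H_C}\le(T+1)^m$. Two applications of Jensen's inequality then give

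$$
\mathbb Ee^{\Gamma_C}\le\frac1{|C|}\sum_{t\in C}\mathbb E\,e^{\mathbb E_t[|C|H_C]}\le(T+1)^m\le e^{m\Lambda}.
$$

Each $\Gamma_C$ depends only on the outcomes in $C$, so these variables are independent within one partition. By Markov's inequality, their sum over that partition exceeds $nm\Lambda+x$ with probability at most $e^{-x}$. Apply this to both partitions, and use Freedman's inequality with $V=\min\{N,c(W+nm\Lambda+x)\}$. □

The two lemmas combine into a guarantee for one comparison.

**THEOREM 2.** *There is an absolute constant $c_0$ with the following property. For $x\ge1$, let*

$$
\theta=c_0\Lambda^2\Big(\sqrt{x\min\{N,nm\}}+x\Big). \tag{10}
$$

*With probability at least $1-3\Lambda e^{-x}$, both of the following hold:*

*(i) $Z(\mathcal G,\mathcal F)\le\theta$.*

*(ii) If $Z(\mathcal F,\mathcal G)\le\theta$, then*

$$
W\le c\Lambda^2\Big(\sqrt{nm}\,\big(x\min\{N,nm\}\big)^{1/4}+x+n\Big). \tag{11}
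$$

PROOF. Write $N_0=\min\{N,nm\}$. By (5) with $\eta=1$, we have $\min\{N,W+nm\Lambda\}\le30J+9\Lambda N_0$. Sum Lemma 3 over the levels. With the stated probability,

$$
Z(\mathcal F,\mathcal G)\ge J-c\Lambda\big(\sqrt{xJ}+\sqrt{x\Lambda N_0}+x\big)\ge J/2-\theta .
$$

The last step uses $c\Lambda\sqrt{xJ}\le J/2+c^2\Lambda^2x/2$ and fixes $c_0$. Since $J\ge0$, antisymmetry gives (i).

Under the hypothesis of (ii), $J\le4\theta$. Taking $\eta=\min\{1,\sqrt{\theta/(nm\Lambda)}\}$ in (5) gives

$$
W\le c\big(\sqrt{\theta nm\Lambda}+\theta+n\big).
$$

If $x\le N_0$, then $\theta\le2c_0\Lambda^2\sqrt{xN_0}$ and $\sqrt{xN_0}\le nm$, which gives (11). If $x>nm$, the bound is at most $c\Lambda^2x$. In the remaining case $x>N$, and $W\le N<x$ holds trivially. □

## 6. EXTENSION TO A TRAJECTORY AND MANY CANDIDATES

Theorem 2 concerns two partitions and independent outcomes. We now turn it into a criterion for an arbitrary candidate set.

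**Definition 5.** Let $F,G$ be candidates, let $I$ be a set of at most $N$ times, and let $x\ge1$. Partition $I$ by $(F(o_t),u_t)$ to get $\mathcal F$, and by $(G(o_t),u_t)$ to get $\mathcal G$. Use the outcomes $Y_t=(b_t,F(o_{t+1}))$, and set

$$
\bar S=\max\{|F|,|G|\},\qquad n=\bar SA,\qquad m=2\bar S .
$$

We say that $F$ *refutes* $G$ on $I$ if $Z(\mathcal F,\mathcal G)$ exceeds the threshold (10). The *rarefaction criterion* returns a candidate with the fewest states among those that no candidate refutes. Ties, and the case in which all are refuted, are resolved arbitrarily.

Only comparisons involving $F^*$ matter for the analysis. Call $G$ *misjudged on $I$* if either $G$ refutes $F^*$, or $F^*$ does not refute $G$ although $W_I(G)$ exceeds the right side of (11). This event depends only on the multiset of *records* $X_t=(o_t,u_t,b_t,o_{t+1})$, $t\in I$.

Suppose for a moment that the records are generated independently from prescribed states $s_t$. Condition on all the pairs $(o_t,u_t)$. The pairs $(b_t,o_{t+1})$ are then independent, with laws determined by $(F^*(o_t),u_t)$. Apply Theorem 2(i) to the outcomes $(b_t,G(o_{t+1}))$, and Theorem 2(ii) to the outcomes $(b_t,F^*(o_{t+1}))$. For such independent records,

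$$
\Pr(G\text{ is misjudged on }I)\le6\Lambda e^{-x}. \tag{12}
$$

If no candidate is misjudged, then $F^*$ is unrefuted. Hence $|\hat F|\le S$, and the comparison of $F^*$ with $\hat F$ has $\bar S=S$. Since $\hat F$ is also unrefuted,

$$
W_I(\hat F)\le c\Lambda^2R(N,x),\qquad R(N,x):=\sqrt D\,\big(x\min\{N,D\}\big)^{1/4}+x+SA. \tag{13}
$$

This is why the sizes of the wrong candidates do not enter the bound.

**THEOREM 3.** *Suppose Assumptions 1 and 2 hold and the mixing time is at most $\tau$. Let $h=2+\tau\lceil2\Lambda\rceil$, assume $T\ge\max\{S,h\}$, and put $N=\lfloor T/h\rfloor$. Run the rarefaction criterion with $I=\{h,2h,\dots,Nh\}$ and $x=L+\ln(20\Lambda)$. With probability at least $1-\delta$,*

$$
|\hat F|\le S\qquad\text{and}\qquad\Delta(\hat F)\le c\Lambda^3\,\frac{R(N,L)}N. \tag{14}
$$

*In particular, on $\mathcal P(S,A,K,\Delta,\tau)$ the criterion returns $F^*$ with probability at least $1-\delta$ whenever*

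$$
T\ge c\,\tau\Lambda^5\big(T^*+SA/\Delta\big). \tag{15}
$$

PROOF. *Reduction to independent records.* Given the earlier selected records, the state at the next selected time is reached after at least $h-2$ further steps of the hidden chain. It therefore equals $s$ with conditional probability at most $\nu(s)+T^{-2}$. Define the law

$$
\tilde\nu(s)=\frac{\nu(s)+T^{-2}}{1+ST^{-2}}\ge\frac{\nu(s)}2 .
$$

Let $\tilde{\mathbb P}$ be the law of $N$ independent records whose states are drawn from $\tilde\nu$. The true law of the selected records is at most $(1+ST^{-2})^N\tilde{\mathbb P}\le e\,\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, (12) holds by conditioning on the states.

*From the loss to the gap.* Fix $G$ and work under $\tilde{\mathbb P}$. For $t\in I$, let $\phi_t(g,u)$ be the mean of the earlier selected vectors $v_{t'}$ in the cell $(g,u)$, or zero if there are none. Put

$$
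\zeta_t=\tfrac12\|v_t-\phi_t(G(o_t),u_t)\|^2\in[0,1].
$$

Adding $v_t$ to a cell with $i\ge1$ members raises its $\mathrm{ss}$ by $\frac{2i}{i+1}\zeta_t\ge\zeta_t$. Thus $\sum_t\zeta_t\le W_I(G)+|G|A$.

The function $\phi_t$ is determined by the earlier records, and $\tilde\nu\ge\nu/2$. So $\zeta_t$ has conditional mean at least $\Delta(G)/4$. Using $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, we obtain $\tilde{\mathbb E}\exp(-\sum_t\zeta_t)\le e^{-N\Delta(G)/8}$. Except with probability $e^{-x}$, therefore,

$$
N\Delta(G)/8\le W_I(G)+|G|A+x. \tag{16}
$$

*Conclusion.* Under the true law, the probability that some candidate is misjudged or violates (16) is at most $eK(6\Lambda+1)e^{-x}\le\delta$. Outside this event, (13) and (16) give (14), because $x\le c\Lambda L$.

Now assume (15). Since $h\le5\tau\Lambda$, the number $N$ is at least a large constant times $\Lambda^4(T^*+SA/\Delta)$. Also,

$$
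\frac{R(N,L)}N=\min\Big\{\frac{D^{1/2}L^{1/4}}{N^{3/4}},\ \frac{D^{3/4}L^{1/4}}N\Big\}+\frac{L+SA}N,
$$

and this expression increases with $S$. By (1), the bound in (14) is then smaller than $\Delta$. Since $|\hat F|\le|F^*|$, Definition 2 forces $\hat F=F^*$. □

If $A\le S$, then $SA/\Delta\le D^{2/3}/\Delta\le T^*$. Theorems 1 and 3 thus give the result announced in the introduction: **for $A\le S$, $S\ge5$, $\Delta\le1/256$ and any fixed $\tau\ge2$, the minimax trajectory length is $T^*$, up to a factor $O(\log^5T^*)$.**

## 7. SELECTION WITHOUT MIXING

Theorem 3 needs a bound on the mixing time, which may be unknown or infinite. We can dispense with it by replacing $L$ with $L+S$. The guarantee is then stated for the loss on the observed trajectory, since states that are never reached cannot be assessed.

Fix sets $I^1,\dots,I^B\subseteq[T]$, with $B=\lceil32\ln T\rceil$, such that no set contains two consecutive times and every pair with $|t-t'|\ge2$ lies in some set. To see that they exist, draw fair bits $\epsilon_t$ and form $\{t\le T:\epsilon_t=1,\epsilon_{t+1}=0\}$. This set contains a given such pair with probability $1/16$. So $B$ independent copies miss some pair with probability at most $\binom T2e^{-B/16}\le1/2$.

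We now regard $G$ as refuted by $F$ if it is refuted on at least one of these sets, using

$$
N=T,\qquad x=L+\bar S\Lambda+\ln(6B\Lambda).
$$

**THEOREM 4.** *Under Assumptions 1 and 2 alone, this criterion satisfies, with probability at least $1-\delta$,*

$$
|\hat F|\le S\qquad\text{and}\qquad W_{[T]}(\hat F)\le c\Lambda^4R(T,L+S).
$$

PROOF. Fix a candidate $G$ and a set $I=I^j$. Independently for each hidden state $s$, prepare an infinite list of independent records generated from $s$. Build the trajectory in time order. On reaching a time $t\in I$ in state $s$, take the next unused record of list $s$ as $X_t$, and set $s_{t+1}=F^*(o_{t+1})$. Draw all other variables from their conditional laws with fresh randomness. Since $t-1\notin I$, the observation $o_t$ has not been assigned earlier. The resulting trajectory therefore has the correct law.

The records used form an initial segment of each list. There are at most $(T+1)^S\le e^{\bar S\Lambda}$ possible vectors of segment lengths, where $\bar S=\max\{S,|G|\}$. For each fixed vector, the segments are independent records from prescribed states, so (12) applies. A union bound over the vectors shows that $G$ is misjudged on $I$ with probability at most

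$$
e^{\bar S\Lambda}\cdot6\Lambda e^{-x}=\frac\delta{KB}.
$$

With probability at least $1-\delta$, then, no candidate is misjudged on any of the sets. In that case $|\hat F|\le S$, and (13) holds for every $I^j$ with $x\le c\Lambda(L+S)$.

Expand $W_{[T]}(\hat F)$ by the pairwise formula (2). Pairs of consecutive times contribute at most $2$ per cell. Every other pair of distinct times appears, with at least the same weight, in some $W_{I^j}(\hat F)$. Hence

$$
W_{[T]}(\hat F)\le2SA+\sum_{j\le B}W_{I^j}(\hat F)\le c\Lambda^4R(T,L+S).\qquad\square
$$

When $L\ge S$, as happens for exponentially large candidate families, this is the rate of Theorem 3 with the mixing time removed. For fixed $A$ and $L$, any constant loss per step is reached after $\tilde O(S^{5/3})$ steps. This is still below the $S^{7/4}$ independent samples required for general conditional independence testing.

Finally, we return to consistency. In [8], the correct model has no aliased states, so any two states differ under some action in their transition law or their reward law. To detect every difference in reward laws, take $\psi(r)=e^{-(r-\vartheta)^2}$, with $\vartheta$ drawn once from a standard normal law. Distinct laws have distinct Gaussian convolutions. These convolutions are analytic, so they agree at only countably many $\vartheta$. Almost surely, therefore,

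$$
\text{for all }s\ne s'\text{ there is an action }u\text{ with }p_{s,u}\ne p_{s',u}. \tag{17}
$$

**COROLLARY 1.** *Suppose Assumptions 1 and 2 and condition (17) hold, the hidden chain is irreducible, and the policy always gives every action positive probability. Run the criterion of Theorem 4 with $\delta=1/(20T^2)$. Almost surely, for all sufficiently large $T$, it returns $F^*$ up to relabeling and null sets.*

PROOF. Suppose $|G|\le S$ and $\Delta(G)=0$. By (17) and the positivity of $\nu$ and $\pi$, no value of $G$ has positive probability under two different hidden states. Since $|G|\le S$, the map $G$ is almost surely a relabeling of $F^*$.

Every other candidate with at most $S$ states thus has a positive gap. The ratio $W_{[T]}(G)/T$ is a continuous function of the empirical law of $(s_t,G(o_t),u_t)$, so it tends to $\Delta(G)$ almost surely by the ergodic theorem. On the other hand, Theorem 4 and the Borel–Cantelli lemma show that eventually $|\hat F|\le S$ and $W_{[T]}(\hat F)=O(\log^5T)$. Each candidate with a positive gap is therefore returned only finitely often. □

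For a policy that depends on the state, irreducibility and positivity follow from the assumption in [8] that every state–action pair occurs infinitely often.

## 8. CONCLUSIONS

We have replaced the asymptotic guarantee for selection among arbitrary candidate state spaces by matching finite-sample bounds. For rapidly mixing processes with $A\le S$, selection costs as much as one two-sample Hellinger test on $S^2A$ symbols when $K$ and $\delta$ are fixed. The number of candidates enters only through a cube or fourth root of $\ln(K/\delta)$, until that logarithm reaches $S^2A$.

Three questions remain besides the logarithmic factors. For $A>S$, the term $SA/\Delta$ in (15) may dominate, and we have no matching lower bound for it. For slowly mixing chains with $L<S$, we pay either the factor $\tau$ or the replacement of $L$ by $L+S$, and we do not know whether either price is necessary. Finally, our proofs use a constant policy, as [8] does, and they do not cover policies that adapt to the history.
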